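\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\allowdisplaybreaks

\begin{document}

\title{\bf Efficient Expected Shortfall Model Averaging in Linear Quantile Models with Independent Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
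\maketitle

\begin{abstract}
Two-stage model averaging forecasts expected shortfall (ES) by regressing a pseudo response on each candidate model and weighting the fits. It is known to match the best weights. We ask whether it matches the best forecast. We study infinite-order models in which all conditional quantiles are linear in independent, bounded and standardized covariates, with coefficients of smoothness $s$. Under regularity conditions, we obtain exact local asymptotic minimax risks and find a transition at $s=1/2$. For $s<1/2$, the fact that quantiles cannot cross makes the whole distribution informative about the tail, and the minimax risk does not depend on the tail level. For $s>1/2$, near a location--scale law, the risk depends on the level and on whether the location--scale form is imposed. In the location--scale model, averages of nested pseudo-response regressions miss the bound for every regular, twice continuously differentiable innovation density, whatever the weights. A single modified averaging procedure attains all these bounds without knowing $s$, the innovation law or which model holds.
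\end{abstract}

\noindent{\it Keywords:} Forecast combination; Pinsker constant; Quantile crossing; Tail risk

\section{Introduction}\label{sec:intro}

Forecasts of expected shortfall (ES) determine regulatory capital. They are hard to make accurate, because few observations fall in the tail. It is therefore useful to know how much accuracy the data allow, and whether current methods deliver it.

Let $Y$ be an integrable return with continuous conditional distribution function $F_{Y|X}$ given predictors $X$. For $\tau\in(0,1)$, the conditional value-at-risk (VaR) and ES are
\[
\VaR_\tau(Y|X)=F_{Y|X}^{-1}(\tau),\qquad \ES_\tau(Y|X)=\frac1\tau\int_0^\tau \VaR_u(Y|X)\,du .
\]
No loss function elicits ES alone \citep{Gneiting}, although the pair can be elicited \citep{FZ}. A convenient alternative is to estimate VaR first, use it to build a pseudo response whose conditional mean is ES, and then run least squares \citep{Barendse,HTZ}. In fixed dimension, \citet{DFZ} and \citet{LZH} study efficient weighting for ES regression at a single level. \citet{Yu} give convergence rates and lower bounds for nonparametric ES regression, without exact constants.

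\citet{WZZ} bring model averaging into both stages. Their method, called ESMA, is developed for a linear location--scale model with infinitely many predictors. They prove that its risk is asymptotically that of the best weighted average of the candidate fits. In ESMA the pseudo response does two jobs: it is used to fit every candidate, and it is used to choose the weights. Their theorem supports the second use. It cannot assess the first, because its benchmark is built from the same fits. This leads to our question: in that model, is the pseudo response the right thing to regress?

We answer the question for independent, bounded and standardized covariates. We treat both the location--scale model and the larger model in which all conditional quantiles are linear. The index $s>0$ measures how fast the coefficients decay; coefficients of order $j^{-s-1/2}$ have smoothness $s$. Under the regularity conditions of Section~\ref{sec:theory}, we obtain three results.

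First, we find the excess risk of the best average of nested pseudo-response regressions. It equals the risk of monotone shrinkage in a sequence model with noise level $v_0/n$, where $v_0$ is the residual variance of the pseudo response.

Second, we find the exact local minimax risk over all forecasts when $s\ne1/2$. It is given by the formula of \citet{Pinsker} with noise level $v/n$, where $v$ is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $s<1/2$ & $s>1/2$\\
\midrule
Location--scale model & $v_1$ & $v_2$\\
Linear quantile model & $v_1$ & $v_3$\\
\bottomrule
\end{tabular}
\end{center}
The last column is proved in neighborhoods of location--scale laws, and there $v_1\le v_2\le v_3\le v_0$. The number $v_1$ is the inverse Fisher information for location, so it does not involve $\tau$. Thus, when $s<1/2$, an ES at any fixed level can be forecast as accurately as a location shift, although no common shape is assumed. The reason is that quantiles cannot cross.

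Third, we give one averaging procedure that attains every entry of the table. It keeps the pseudo response for choosing weights, but lets other transformations of the data adjust the fits. For homoscedastic $t_5$ innovations and $\tau=0.05$, ESMA asymptotically needs $4.5$ times as many observations to reach the location--scale bound when $s>1/2$, and $27$ times as many when $s<1/2$.

Several ingredients are known. For mean regression, \citet{Efromovich} and \citet{EP} show how Fisher information and heteroscedasticity enter Pinsker's constant, and \citet{PLY} study the minimax adaptivity of nested Mallows averaging. Efficient estimation of slopes under an unknown common error law is treated by \citet{Bickel}, and \citet{ZY} pool quantile levels under that assumption. On a cube, non-crossing is an $\ell_1$ constraint on differences of slopes \citep{BRW,SBS}. We also use the limited translation rule of \citet{EM}, the aggregation scheme of \citet{RT}, and the van Trees approach to Pinsker's bound \citep{BL}. To our knowledge, the exact constants for ES, the transition at $s=1/2$ and their simultaneous attainment are new.

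Section~\ref{sec:method} describes the models and the procedure. Section~\ref{sec:theory} states the results, Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:concl} concludes. The Appendix contains the proofs.

\section{Methodology}\label{sec:method}

We observe $n$ independent copies $(Y_i,X_i)$ of $(Y,X)$. The vector $X=(X_{(1)},X_{(2)},\ldots)^\top$ is infinite-dimensional, with $X_{(1)}=1$, and $X_{ij}$ denotes the $j$-th coordinate of $X_i$. The level $\tau$ is fixed, and $\|\cdot\|$ is the $\ell_2$ norm. The data generating process (DGP) of \citet{WZZ} is the \emph{location--scale model}
\begin{equation}\label{eq:ls}
Y=X^\top\beta+\sigma\eta,\qquad \sigma=X^\top\alpha>0,
\end{equation}
where $\eta$ is independent of $X$ and has an unknown law. It is a special case of the \emph{linear quantile model}
\begin{equation}\label{eq:lq}
\VaR_u(Y|X)=X^\top g(u)\quad\text{almost surely, for every }u\in(0,1),
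\end{equation}
with $g(u)=(g_1(u),g_2(u),\ldots)^\top\in\ell_2$. Under \eqref{eq:lq} we may write $Y=X^\top g(U)$, where $U$ is uniform on $(0,1)$ and independent of $X$. The VaR and ES coefficients at level $\tau$ are
\[
\nu=g(\tau),\qquad \theta=\frac1\tau\int_0^\tau g(u)\,du .
\]
For a coefficient vector $b$, the pseudo response is
\[
\wt Y(b)=X^\top b+\tau^{-1}(Y-X^\top b)\ind(Y\le X^\top b),
\]
and $\E\{\wt Y(\nu)|X\}=X^\top\theta$. With nested candidates, ESMA takes a first-stage estimator $\check\nu$, computes the least squares coefficient $\check\theta_{(J)}$ of $\wt Y_i(\check\nu)$ on the first $J$ covariates for $J=1,\ldots,p$, and averages these vectors with weights in the simplex. Finite vectors are always padded with zeros.

Our procedure uses a list of auxiliary responses. Let $\Psi$ be the set of functions $\psi(y,x)$ that depend on $y$ and finitely many coordinates of $x$, and are smooth and compactly supported in these arguments. Write $\psi'=\partial\psi/\partial y$. Fix a sequence $\psi_1,\psi_2,\ldots$ that is dense in $\Psi$ for the norm $\sup|\psi|+\sup|\psi'|$, arranged so that $\psi_k$ involves only the first $k$ covariates. Split the sample into parts $\cD_1,\cD_2,\cD_3$ of sizes $m$, $n_2=n-2m$ and $m$, where $m=\lfloor n/\log n\rfloor$.

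In the first stage, we fit a quantile regression on $\cD_1$ with the first $p_1=\lfloor\sqrt n\rfloor$ covariates:
\[
\wh\nu\in\operatorname*{argmin}_{b\in\R^{p_1},\ \|b\|\le n}\ \sum_{i\in\cD_1}\rho_\tau(Y_i-X_i^\top b),\qquad \rho_\tau(x)=\{\tau-\ind(x<0)\}x .
\]
Put $\wh Y_i=\wt Y_i(\wh\nu)$. In the second stage, we compute for $j\le n$
\[
A_j=\frac1{n_2}\sum_{i\in\cD_2}X_{ij}\wh Y_i,\qquad T_{kj}=\frac1{n_2}\sum_{i\in\cD_2}X_{ij}\psi_k(Y_i,X_i).
\]
Let $\mathcal J$ consist of $0$ and those integers $\lfloor(1+1/\log n)^i\rfloor$, $i\ge0$, that do not exceed $n$. A candidate is indexed by integers $1\le k\le\log n$, $0\le\lambda\le\log n$ and $J\in\mathcal J$. Its $j$-th coefficient is zero for $j>J$, and for $j\le J$ it is
\begin{equation}\label{eq:cand}
A_j+[T_{kj}-A_j]_{\lambda/\sqrt n},\qquad\text{where }[x]_t=\max\{-t,\min(x,t)\}.
\end{equation}
Each pseudo-response coefficient thus moves toward an auxiliary coefficient, by at most $\lambda/\sqrt n$. There are $M=O(\log^4n)$ candidates. Let $\wh\theta(w)$ be their average with weights $w$ in the simplex $\mathcal H_M$. We choose
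\[
\wh w\in\operatorname*{argmin}_{w\in\mathcal H_M}\Big\{\|\wh\theta(w)\|^2-\frac2m\sum_{i\in\cD_3}\wh Y_iX_i^\top\wh\theta(w)\Big\}.
\]
Up to a constant, this is the hold-out squared error with the sample Gram matrix replaced by the identity. The forecast at a new point $X_0$ is $X_0^\top\wh\theta$, where $\wh\theta=\wh\theta(\wh w)$.

\begin{remark}\label{rem:why}
For Gaussian regressors in a single-index model, transforming the response only rescales the slopes \citep{Brillinger}. Lemma~\ref{lem:struct} gives a version of this fact for \eqref{eq:lq}: for every $\psi\in\Psi$, the vector $\E(X\psi)$ equals $\E(\psi')\theta$ plus a vector that is bounded in $\ell_1$. The truncation in \eqref{eq:cand} limits the cost of such a discrepancy to order $n^{-1/2}$ in squared error. This is negligible against the rate $n^{-2s/(2s+1)}$ exactly when $s<1/2$.
\end{remark}

\begin{remark}
The dense list $(\psi_k)$ is a device for attaining the bounds without knowing the DGP. Our results are asymptotic, and we make no claim about the finite-sample performance of any particular list.
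\end{remark}

\section{Theoretical Results}\label{sec:theory}

\begin{assumption}\label{as:X}
The covariates $X_{(2)},X_{(3)},\ldots$ are independent and identically distributed, bounded, and have mean zero and variance one.
\end{assumption}

Assumption~\ref{as:X} is maintained throughout. Independence is a real restriction, shared with the simulation designs of \citet{WZZ}. Boundedness fits \eqref{eq:ls}, since an independent covariate that is unbounded in both directions cannot enter a positive linear scale. We measure a forecast $\wh e$ by $\E[\{\wh e(X_0)-X_0^\top\theta\}^2\,|\,\text{data}]$. This is its excess squared error for predicting $\wt Y(\nu)$. For a linear forecast $X_0^\top b$ it equals $\|b-\theta\|^2$.

For a function $h$ on $(0,1)$, let $|h|_*^2=\|h\|_{L^4}^2+h(\tau)^2$. Given $s>0$ and $B\ge1$, let $\cQ$ be the class of laws satisfying \eqref{eq:lq} such that
\begin{equation}\label{eq:tail}
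\sum_{j\ge J}|g_j|_*^2\le BJ^{-2s}\quad\text{for all }J\ge1,
\end{equation}
and such that $Y$ has a conditional density $f_{Y|X}\le B$, with $f_{Y|X}(y)\ge1/B$ when $|y-X^\top\nu|\le1/B$. Let $\cL$ consist of the laws in $\cQ$ that have the form \eqref{eq:ls}. We work near a fixed law $P_0\in\cQ$ with coefficients $g^0$ and $\theta^0$, using the distance $\dist(P,P_0)^2=\sum_j|g_j-g_j^0|_*^2$. Write
\[
N=n^{1/(2s+1)},\qquad r_n=N/n=N^{-2s}.
\]
The risk of the best monotone shrinkage at noise level $v/n$ is
\[
\cR_n(\theta,v)=\inf_{1\ge\gamma_1\ge\gamma_2\ge\cdots\ge0}\ \sum_j\Big\{(1-\gamma_j)^2\theta_j^2+\frac vn\gamma_j^2\Big\}.
\]
By \eqref{eq:tail}, it is $O(r_n)$ uniformly on $\cQ$.

We begin with ESMA. Let $v_0=\E_{P_0}\{\wt Y(\nu)-X^\top\theta\}^2$, and let
\[
L_n^{\mathrm{ESMA}}=\inf_{w\in\mathcal H_p}\Big\|\sum_{J=1}^pw_J\check\theta_{(J)}-\theta\Big\|^2
\]
be the loss at the best weights, which may depend on both the data and the truth.

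\begin{assumption}\label{as:esma}
$N=o(p)$ and $(p\log n/n)^2=o(r_n)$. The estimator $\check\nu$ takes values in $\R^p$ and satisfies $\|\check\nu-\nu\|^4=o_p(r_n)$ uniformly on $\cQ$.
\end{assumption}

Assumption~\ref{as:esma} concerns ESMA only, and places it in a favorable position: the list is long enough, and the first-stage error is negligible. The first stage may use the whole sample. For example, $p=\lfloor n^{(s+1)/(2s+1)}/\log^2n\rfloor$ and $\check\nu=\wh\nu$ qualify by Lemma~\ref{lem:first}. A shorter list can only increase the loss.

\begin{thm}\label{thm:esma}
Suppose that Assumptions \ref{as:X} and \ref{as:esma} hold. Along any sequence $P_n\in\cQ$ with $\dist(P_n,P_0)\to0$,
\[
L_n^{\mathrm{ESMA}}=\cR_n(\theta,v_0)+o_p(r_n).
\]
\end{thm}

Theorem~\ref{thm:esma} evaluates the benchmark of \citet{WZZ} after the irreducible noise is removed. No rule for choosing weights can improve on it. To describe what other fits can achieve, we impose one of two conditions on $P_0$.

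\begin{assumption}\label{as:loc}
Under $P_0$, the density $f_{Y|X}(y)$ is absolutely continuous in $y$, and the score $S=-\partial_y\log f_{Y|X}(Y)$ has $\E S^2<\infty$.
\end{assumption}

\begin{assumption}\label{as:ls}
$P_0$ has the form \eqref{eq:ls} with $\sigma$ bounded away from zero. The density $f$ of $\eta$ is positive and continuously differentiable, and $\ell=-f'/f$ satisfies $\E\{(1+\eta^2)\ell(\eta)^2\}<\infty$.
\end{assumption}

Assumption~\ref{as:loc} lets the shape of the conditional distribution vary with $X$. Under it, define
\[
v_1=1/\E S^2 .
\]
Assumption~\ref{as:ls} is stronger. Under it, let $q$ and $e$ be the VaR and ES of $\eta$ at level $\tau$, and put $c=(1,e)^\top$. Let $\mathbf I$ be the covariance matrix of $(\ell(\eta),\eta\ell(\eta)-1)^\top$, which is the location--scale information matrix. Let $\varphi(x)=q-e+\tau^{-1}(x-q)\ind(x\le q)$. Define
\[
v_2=\frac{c^\top\mathbf I^{-1}c}{\E\sigma^{-2}},\qquad v_3=\frac{\E\varphi(\eta)^2}{\E\sigma^{-2}} .
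\]
In this case $v_1=1/(\mathbf I_{11}\E\sigma^{-2})$ and $v_0=\E\sigma^2\,\E\varphi(\eta)^2$.

\begin{prop}\label{prop:order}
Under Assumptions \ref{as:X} and \ref{as:ls}, $\mathbf I$ is invertible and $v_1\le v_2\le v_3\le v_0$. If $f$ is twice continuously differentiable, then $v_2<v_3$. Moreover, $v_3=v_0$ if and only if $\sigma$ is constant.
\end{prop}

The next two theorems cover three cases. Each specifies a model $\cM$ containing $P_0$ and a variance $v$:
\begin{itemize}
\item[(a)] $s<1/2$, Assumption \ref{as:loc} holds, $\cM=\cQ$ or $\cM=\cL$, and $v=v_1$;
\item[(b)] $s>1/2$, Assumption \ref{as:ls} holds, $\cM=\cL$, and $v=v_2$;
\item[(c)] $s>1/2$, Assumption \ref{as:ls} holds, $\cM=\cQ$, and $v=v_3$.
\end{itemize}

\begin{thm}\label{thm:upper}
Suppose that Assumption \ref{as:X} holds. In each of the cases (a)--(c), along any sequence $P_n\in\cM$ with $\dist(P_n,P_0)\to0$,
\[
\E\|\wh\theta-\theta\|^2\le\cR_n(\theta,v)+o(r_n).
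\]
For the constant sequence $P_n=P_0$, case (a) extends to $s=1/2$.
\end{thm}

The estimator is the same in all cases. Since $\cR_n$ depends on $v$ and $n$ only through $v/n$, replacing $v_0$ by $v$ has the effect of multiplying the sample size by $v_0/v$. The gain is already present at a fixed DGP.

\begin{cor}\label{cor:fixed}
Let the data come from $P_0\in\cQ$, with $j^{s+1/2}|\theta_j|$ converging to a positive limit, and suppose that Assumptions \ref{as:X} and \ref{as:esma} hold. Then
\[
\frac{\E\|\wh\theta-\theta\|^2}{L_n^{\mathrm{ESMA}}}\le\Big(\frac v{v_0}\Big)^{2s/(2s+1)}+o_p(1).
\]
Here $v=v_1$ if $s\le1/2$ and Assumption \ref{as:loc} holds, and $v=v_2$ if $s>1/2$ and Assumption \ref{as:ls} holds.
\end{cor}

Finally, we show that no forecast can do better in the local minimax sense. Fix $L>0$ and a sequence $\delta_n\to0$ with $\delta_n^2/r_n\to\infty$. Define the neighborhood
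\[
\cN_n=\Big\{P\in\cM:\ \dist(P,P_0)\le\delta_n,\ \sum_jj^{2s}(\theta_j-\theta_j^0)^2\le L\Big\}
\]
and Pinsker's risk
\[
\Pi_n(v)=\{(2s+1)L\}^{1/(2s+1)}\Big\{\frac{sv}{(s+1)n}\Big\}^{2s/(2s+1)}.
\]

\begin{thm}\label{thm:minimax}
Suppose that Assumption \ref{as:X} holds and $\sum_jj^{2s}(\theta_j^0)^2<\infty$. In each of the cases (a)--(c), the following statements hold.
\begin{itemize}
\item[(i)] For every $B$ such that $P_0\in\cM$,
\[
\limsup_{n\to\infty}\ \sup_{P\in\cN_n}\frac{\E\|\wh\theta-\theta\|^2}{\Pi_n(v)}\le1 .
\]
\item[(ii)] With the infimum taken over all forecasts,
\[
\lim_{B\to\infty}\liminf_{n\to\infty}\ \inf_{\wh e}\sup_{P\in\cN_n}\frac{\E\{\wh e(X_0)-X_0^\top\theta\}^2}{\Pi_n(v)}=1 .
\]
\item[(iii)] If Assumption \ref{as:esma} also holds for every $B$, then
\[
\lim_{B\to\infty}\liminf_{n\to\infty}\ \sup_{P\in\cN_n}\frac{\E L_n^{\mathrm{ESMA}}}{\Pi_n(v_0)}\ge1 .
\]
\end{itemize}
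\end{thm}

The limit in $B$ only ensures that the regularity bounds defining $\cQ$ do not bind. By Theorem~\ref{thm:minimax} and Proposition~\ref{prop:order}, nested ESMA is inefficient in the location--scale model whenever $f$ is twice continuously differentiable. The pseudo response does have the efficient variance in case (c) when $P_0$ is homoscedastic.

The transition has a simple explanation. The hardest alternatives move about $N$ coefficients by $n^{-1/2}$ each, which is a total of $Nn^{-1/2}$ in $\ell_1$. For $s>1/2$ this total vanishes, and the alternatives can move the tail differently from the center. For $s<1/2$ it diverges. Such a change would then make quantiles cross, so the alternatives must move the whole distribution together, and all observations help to detect them.

\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab} evaluates the constants for $\sigma=1$, where $v_3=v_0$. The entries come from closed forms, not from simulation. We use
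\[
v_0=\tau^{-1}\{\operatorname{Var}(\eta\,|\,\eta\le q)+(1-\tau)(q-e)^2\},
\]
together with $\mathbf I=\operatorname{diag}(1,2)$ for the normal law and $\mathbf I=\operatorname{diag}(3/4,5/4)$ for the $t_5$ law.

\begin{table}[ht]
\centering
\caption{Variance constants and equivalent sample size ratios}\label{tab}
\begin{tabular}{llrrrrr}
\toprule
Innovation & $\tau$ & $v_1$ & $v_2$ & $v_0$ & $v_0/v_2$ & $v_0/v_1$\\
\midrule
Normal & 0.10 & 1.00 & 2.54 & 3.71 & 1.5 & 3.7\\
 & 0.05 & 1.00 & 3.13 & 6.08 & 1.9 & 6.1\\
 & 0.01 & 1.00 & 4.55 & 21.1 & 4.6 & 21\\
$t_5$ & 0.10 & 1.33 & 5.57 & 15.1 & 2.7 & 11\\
 & 0.05 & 1.33 & 8.02 & 36.1 & 4.5 & 27\\
 & 0.01 & 1.33 & 17.2 & 299 & 17 & 224\\
\bottomrule
\end{tabular}
\end{table}

In these examples the loss of efficiency is larger at lower levels and under the heavier tail. Design 1 of \citet{WZZ} has coefficients proportional to $1/j$, which corresponds to $s=1/2$. For that decay, with bounded covariates, homoscedastic normal errors and $\tau=0.05$, Corollary~\ref{cor:fixed} bounds the limiting ratio of excess risks by $0.41$.

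\section{Conclusion}\label{sec:concl}

In linear quantile models with independent bounded covariates, the pseudo response is adequate for choosing weights but is generally inefficient for fitting candidates. The size of the loss depends on the decay of the coefficients. When they decay slowly, non-crossing alone removes the tail level from the minimax risk.

Three questions remain open. At $s=1/2$, our proofs give the lower bound $\Pi_n(v_1)$ and, under Assumption~\ref{as:ls}, the upper bounds $\Pi_n(v_2)$ for $\cL$ and $\Pi_n(v_3)$ for $\cQ$; we have not determined the exact constant. For $s>1/2$, we have treated only neighborhoods of location--scale laws. Finally, dependent covariates change what non-crossing implies, so the transition may move or disappear.

\appendix
\section{Proofs}

The constant $C$ depends only on $\tau$, $s$, $B$ and $P_0$, while $C_\psi$ may also depend on $\psi$. We write $a_{\le J}$ and $a_{>J}$ for the two parts of a sequence $a$, and $\E_n$ for the sample mean. All laws are realized on one space through $Y=X^\top g(U)$.

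By Hoeffding's lemma, $X^\top a$ has sub-Gaussian norm at most $C\|a\|$. Conditioning on $U$ and using Minkowski's inequality gives $\E Y^4\le C$ on $\cQ$. The responses under $P$ and $P_0$ differ by at most $\dist(P,P_0)$ in $L^2$. Also, $|\theta_j|\le C|g_j|_*$.

The pseudo response is $\tau^{-1}$-Lipschitz in $X^\top b$. Its conditional mean has derivative $1-F_{Y|X}(X^\top b)/\tau$ in that argument. Hence, as in \citet{WZZ},
\begin{equation}\label{eq:orth}
\big|\E\{\wt Y(b)|X\}-X^\top\theta\big|\le\frac B{2\tau}\{X^\top(b-\nu)\}^2 .
\end{equation}

\subsection{Auxiliary lemmas}

For $\psi\in\Psi$, put $\kappa(u)=\E\{\psi'(Y,X)\,|\,U=u\}$. Integrals without limits that involve $\kappa$ are over $(0,1)$.

\begin{lem}\label{lem:struct}
For every law in $\cQ$, $\sum_j\|g_j-\theta_j\|_{L^1}\le C$. If $\psi\in\Psi$ involves only the first $D\ge1$ covariates, then for $j>D$,
\[
\Big|\E(X_{(j)}\psi)-\int\kappa g_j\Big|\le C_\psi|g_j|_*^2,\qquad \big|\E(X_{(j)}^2\psi^2)-\E\psi^2\big|\le C_\psi|g_j|_* .
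\]
\end{lem}

\begin{proof}
For $u>u'$, the vector $a=g(u)-g(u')$ satisfies $X^\top a\ge0$ almost surely. Taking the conditional mean given the first $J$ covariates yields $a_1+\sum_{j=2}^Ja_jX_{(j)}\ge0$. There is $c_X>0$ such that both $X_{(2)}\ge c_X$ and $X_{(2)}\le-c_X$ have positive probability. By independence, $c_X\sum_{j=2}^J|a_j|\le a_1$. Therefore
\[
\sum_j|g_j(u)-g_j(u')|\le(1+1/c_X)\,|g_1(u)-g_1(u')|\quad\text{for all }u,u' .
\]
Averaging over $u'\in(0,\tau)$ and $u\in(0,1)$ proves the first claim.

Next write $Y=Y^-+X_{(j)}g_j(U)$. For $j>D$, the variable $X_{(j)}$ is independent of $(Y^-,U,X_{\le D})$. A second-order Taylor expansion around $Y^-$ gives
\[
\E(X_{(j)}\psi)=\E\{g_j(U)\psi'(Y^-,X)\}+O(\E g_j(U)^2).
\]
Replacing $Y^-$ by $Y$ costs another $O(\E g_j(U)^2)$. The last claim follows because $\psi^2$ is Lipschitz in $y$ and $\E\{X_{(j)}^2\psi(Y^-,X)^2\}=\E\psi(Y^-,X)^2$.
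\end{proof}

\begin{lem}\label{lem:first}
Uniformly on $\cQ$, $\E\|\wh\nu-\nu\|^4=o(r_n)$.
\end{lem}

\begin{proof}
The excess check loss at $\nu+a$ is
\[
\Lambda(a)=\E\int_0^{X^\top a}\{F_{Y|X}(X^\top\nu+x)-\tau\}\,dx .
\]
The density bounds give $\Lambda(a)\le B\|a\|^2/2$. For small $\|a\|$, they also give
\[
\Lambda(a)\ge\frac1{2B}\E\{(X^\top a)^2\ind(|X^\top a|\le1/B)\}\ge\frac{\|a\|^2-C\|a\|^4}{2B}\ge\frac{\|a\|^2}{4B}.
\]
Let $\bar\nu=\nu_{\le p_1}$, so that $\|\bar\nu-\nu\|^2\le Cn^{-s}$. Put $\varrho^2=C_0(n^{-s}+p_1\log n/m)$. Let $Z$ be the largest absolute deviation from its mean of the $\cD_1$-average of $\rho_\tau(Y-X^\top b)-\rho_\tau(Y-X^\top\bar\nu)$, over $b\in\R^{p_1}$ with $\|b-\bar\nu\|\le\varrho$.

Symmetrization and contraction give $\E Z\le4\varrho\sqrt{p_1/m}$. Each summand is bounded by $C\varrho\sqrt{p_1}$. By the bounded differences inequality, $Z\le C\varrho\sqrt{p_1\log n/m}$ with probability at least $1-n^{-6}$. On this event, if $C_0$ is large, the empirical loss on the sphere $\|b-\bar\nu\|=\varrho$ exceeds its value at $\bar\nu$. Convexity then gives $\|\wh\nu-\bar\nu\|\le\varrho$. Since $\|\wh\nu\|\le n$ always holds,
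\[
\E\|\wh\nu-\nu\|^4\le C(n^{-2s}+n^{-1}\log^4n)=o(r_n).\qedhere
\]
\end{proof}

For an observation outside $\cD_1$, let $\theta_j^\dagger=\E(X_{(j)}\wh Y\,|\,\cD_1)$. Bessel's inequality, \eqref{eq:orth} and Lemma~\ref{lem:first} give, uniformly on $\cQ$,
\begin{equation}\label{eq:dagger}
\E\|\theta^\dagger-\theta\|^2=o(r_n),\qquad \E\wh Y^4\le C .
\end{equation}

\begin{lem}\label{lem:agg}
Uniformly on $\cQ$ and over nonrandom $w\in\mathcal H_M$,
\[
(\E\|\wh\theta-\theta\|^2)^{1/2}\le(\E\|\wh\theta(w)-\theta\|^2)^{1/2}+o(r_n^{1/2}).
\]
\end{lem}

\begin{proof}
Let $\bar A$ consist of the first $n$ coordinates of $m^{-1}\sum_{i\in\cD_3}X_i\wh Y_i$. Let $\pi_1$ and $\pi_2$ be the projections onto the convex hull and the linear span of the candidates. Then $\wh\theta=\pi_1\bar A$, $\pi_1=\pi_1\pi_2$, and $\pi_1$ is $1$-Lipschitz. Hence
\[
\|\wh\theta-\theta\|\le\|\pi_1\theta-\theta\|+\|\pi_2(\bar A-\theta)\|\le\|\wh\theta(w)-\theta\|+\|\theta^\dagger-\theta\|+\|\pi_2(\bar A-\theta^\dagger)\|.
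\]
Given $\cD_1$ and $\cD_2$, for a unit vector $a$ in the span, $a^\top(\bar A-\theta^\dagger)$ has mean zero and variance at most $C\{\E(\wh Y^4|\cD_1)\}^{1/2}/m$. The last term therefore has second moment at most $CM/m=o(r_n)$. Now use \eqref{eq:dagger}.
\end{proof}

\begin{lem}\label{lem:psi}
Let $\epsilon\in(0,1)$ and $\dist(P_n,P_0)\to0$. In each of the cases (a)--(c), regardless of $s$, there is a fixed $\psi=\psi_k$ with the following properties under $P_n$ for large $n$. In all cases, $\E\psi^2<v+\epsilon$ and $|\int\kappa-1|<\epsilon$. In case (b), also $|\int\kappa(g_1-\theta_1)|<\epsilon\|g_1-\theta_1\|_{L^2}$. In case (c), also $\|\kappa-\tau^{-1}\ind_{(0,\tau]}\|_{L^2}<\epsilon$.
\end{lem}

\begin{proof}
All the quantities are continuous in $\dist$ for fixed $\psi$, and in $\sup|\psi|+\sup|\psi'|$ for a fixed law. It suffices to find $\psi\in\Psi$ that satisfies the inequalities under $P_0$. Note that $\Psi$ is dense in $L^2(P_0)$.

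In case (a), integration by parts gives $\int\kappa=\E(\psi S)$. Take $\psi$ close to $v_1S$ in $L^2$.

In case (b), let $\mathbf S=\sigma^{-1}(\ell(\eta),\eta\ell(\eta)-1)^\top$. Integration by parts gives $\E\{\psi'\cdot(1,\eta)^\top\}=\E(\psi\mathbf S)$. As $\psi$ tends to $c^\top\mathbf I^{-1}\mathbf S/\E\sigma^{-2}$ in $L^2$, this vector tends to $(1,e)^\top$, and $\E\psi^2$ tends to $v_2$. It remains to note that $g_1(U)-\theta_1=\alpha_1(\eta-e)$, with $\alpha_1=\E\sigma>0$.

In case (c), consider
\[
\psi^*(y,x)=\frac1{(x^\top\alpha)\,\E\sigma^{-2}}\ \varphi\Big(\frac{y-x^\top\beta}{x^\top\alpha}\Big).
\]
It has second moment $v_3$, and its $y$-derivative has conditional mean $\tau^{-1}\ind(U\le\tau)$ given $U$. First replace $\varphi$ by a smooth compactly supported function that is close to it in $L^2(f)$, together with its derivative. Then truncate $\alpha$ and $\beta$ after $D$ coordinates. The truncated scale is a conditional mean of $\sigma$, so it has the same positive lower bound. By bounded convergence, for large $D$ the result and its $y$-derivative are close in $L^2(P_0)$ to those of $\psi^*$. A smooth cutoff away from the support of $X_{\le D}$ puts it in $\Psi$.
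\end{proof}

\subsection{Proof of Theorem \ref{thm:esma}}

Let $V=\wt Y(\nu)-X^\top\theta$ and $\xi_j=\E_n(X_{(j)}V)$. We have $\E(V|X)=0$ and $V=X^\top\wt g(U)$, where
\[
\wt g_j(u)=\nu_j-\theta_j+\tau^{-1}\{g_j(u)-\nu_j\}\ind(u\le\tau),\qquad\|\wt g_j\|_{L^4}\le C|g_j|_* .
\]
It follows that $\E V^2\to v_0$. Conditioning on $U$, and separating the $j$-th term as in Lemma~\ref{lem:struct}, we also obtain
\begin{equation}\label{eq:V}
\E\{V^4(X^\top a)^4\}\le C\|a\|^4,\qquad \E(X_{(j)}^2V^2)=\E V^2+O(|g_j|_*).
\end{equation}
The Gram matrix $\wh\Sigma_J$ of the first $J\le n$ covariates is an average over isotropic sub-Gaussian vectors. It therefore satisfies $\E\|\wh\Sigma_J-\mathrm{Id}\|_{\mathrm{op}}^2\le CJ/n$ \citep[Theorem 5.39]{Vershynin}. With probability tending to one, for all $J\le p$,
\[
\check\theta_{(J)}-\theta_{\le J}=\wh\Sigma_J^{-1}\{\xi_{\le J}+\Delta(\check\nu)_{\le J}+O_J\},
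\]
where $\Delta(b)=\E_n[X_{\le p}\{\wt Y(b)-\wt Y(\nu)\}]$ and $O_J=\E_n(X_{\le J}X^\top\theta_{>J})$.

\emph{Step 1: the first-stage term.} Choose $\varrho=o(r_n^{1/4})$ such that $\|\check\nu-\nu\|\le\varrho$ with probability tending to one. For a unit vector $a\in\R^p$ and $b\in\R^p$ with $\|b-\nu\|\le\varrho$, the summands of $a^\top\Delta(b)$ have sub-exponential norm $O(\varrho)$. Their mean is $O(\varrho^2)$ by \eqref{eq:orth}. The map $\Delta$ is Lipschitz with constant $\tau^{-1}\|\wh\Sigma_p\|_{\mathrm{op}}$. Bernstein's inequality, over a $1/2$-net for $a$ and a $\varrho/n$-net for $b$, gives
\[
\|\Delta(\check\nu)\|=O_p\big(\varrho^2+\varrho\sqrt{p\log n/n}\big)=o_p(r_n^{1/2}).
\]

\emph{Step 2: omitted variables.} For $2^i\le J\le J'=\min(2^{i+1},p)$,
\[
\|O_J\|\le\|\wh\Sigma_{J'}-\mathrm{Id}\|_{\mathrm{op}}\|\theta_{>2^i}\|+\|O_{J'}\|.
\]
The right side has second moment at most $C2^{i(1-2s)}/n$. Summing over $i$ gives
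\[
\E\max_{J\le p}\|O_J\|^2\le C(1+p^{1-2s})\log n/n=o(r_n),
\]
because $p\le n^{(s+1)/(2s+1)}$ for large $n$ and $(s+1)(1-2s)<1$. Also, $\|\wh\Sigma_p-\mathrm{Id}\|_{\mathrm{op}}\|\xi_{\le p}\|=O_p(p/n)=o_p(r_n^{1/2})$. Hence
\[
\max_{J\le p}\|\check\theta_{(J)}-(\theta+\xi)_{\le J}\|=o_p(r_n^{1/2}).
\]
Put $\gamma_j=\sum_{J\ge j}w_J$. It remains to evaluate the infimum of $\sum_j\{(1-\gamma_j)\theta_j-\gamma_j\xi_j\}^2$ over nonincreasing $\gamma$ with $\gamma_1=1$ and $\gamma_j=0$ for $j>p$.

\emph{Step 3: uniformity in the weights.} Fix $K>1$, and restrict this sum and the sum defining $\cR_n(\theta,v_0)$ to $N/K<j\le KN$. Any $\gamma$ on this window can be extended by ones on the left and zeros on the right. The restriction therefore lowers each infimum by a nonnegative amount with mean at most $C(K^{-1}+K^{-2s})r_n$. On the window, the two sums differ by
\[
\sum_j\gamma_j^2(\xi_j^2-v_0/n)-2\sum_j(\gamma_j-\gamma_j^2)\theta_j\xi_j .
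\]
Both $\gamma$ and $\gamma^2$ are monotone. By summation by parts, it suffices to show that the partial sums of $\theta_j\xi_j$ and of $\xi_j^2-v_0/n$ over the window are uniformly $o_p(r_n)$.

By \eqref{eq:V} and \eqref{eq:tail}, each partial sum of $\theta_j\xi_j$ has fourth moment $O(r_n^2/n^2)=O(r_n^4/N^2)$. A union bound over the $O(N)$ partial sums gives the first claim.

For the second, $n\E\xi_j^2\to v_0$ uniformly on the window, by \eqref{eq:V}. For a subset $G$ of the window,
\[
\sum_{j\in G}\xi_j^2=n^{-2}\sum_{i,i'}V_iV_{i'}\sum_{j\in G}X_{ij}X_{i'j}.
\]
The terms with $i=i'$ contribute variance $O(N^2/n^3)$, and the others contribute $O(N/n^2)$ by \eqref{eq:V}. Both are $o(r_n^2)$. The partial sums of $\xi_j^2$ are nondecreasing, so convergence on an arbitrarily fine finite grid of endpoints implies uniform convergence. Letting $K\to\infty$ completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:order}}

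For $h$ affine, or smooth and compactly supported, let $S_h=h\ell-h'=-(hf)'/f$. Since $\varphi hf$ and its derivative are integrable,
\begin{equation}\label{eq:ibp}
\E\{\varphi(\eta)S_h(\eta)\}=\E\{\varphi'(\eta)h(\eta)\}=\E\{h(\eta)\,|\,\eta\le q\}.
\end{equation}
If $S_h=0$, then $hf$ is constant and integrable, so $h=0$. Thus $\mathbf I$ is invertible. By \eqref{eq:ibp}, $1/\mathbf I_{11}$ and $c^\top\mathbf I^{-1}c$ are the squared norms of the $L^2(f)$ projections of $\varphi$ onto $\{S_h:h\text{ constant}\}$ and $\{S_h:h\text{ affine}\}$. This gives $v_1\le v_2\le v_3$.

If $f$ is twice continuously differentiable, every $S_h$ is differentiable. Since $\varphi$ has a kink at $q$, we get $v_2<v_3$. Finally, $\E\sigma^2\,\E\sigma^{-2}\ge1$, with equality exactly when $\sigma$ is constant.\qed

\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:fixed}}

Fix $K>1$, an integer $\lambda\ge1$ and $\epsilon\in(0,1)$. The constant $C$ does not depend on them, but the $o(\cdot)$ terms may. Take $\psi=\psi_k$ from Lemma~\ref{lem:psi}. For large $n$, the pair $(k,\lambda)$ is in the candidate list. Put $t=\lambda/\sqrt n$, $\bar T_j=\E T_{kj}$ and $\zeta_j=T_{kj}-\bar T_j$.

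\emph{Step 1: the bias of the auxiliary coefficients.} We have
\[
\int\kappa g_j-\theta_j=\Big(\int\kappa-1\Big)\theta_j+\int\kappa(g_j-\theta_j)=\int(\kappa-\tau^{-1}\ind_{(0,\tau]})g_j .
\]
In case (b), $g_j-\theta_j$ is a multiple of $g_1-\theta_1$. So in cases (b) and (c), Lemma~\ref{lem:psi} bounds this quantity in absolute value by $C\epsilon|g_j|_*$. In case (a), the bound has the extra term $C_\psi\|g_j-\theta_j\|_{L^1}$. By Lemma~\ref{lem:struct}, passing to $|\bar T_j-\theta_j|$ adds at most $C_\psi|g_j|_*^2$ for large $j$.

Use these bounds for $j>N/\lambda^3$, and the trivial bound $2t$ for the remaining $j$. By \eqref{eq:tail} and the inequality $\min(x+y,2t)^2\le2x^2+4ty$ for $x,y\ge0$,
\begin{equation}\label{eq:bias}
\sum_j\min(|\bar T_j-\theta_j|,2t)^2\le C(\lambda^{-1}+\epsilon^2\lambda^{6s})r_n+o(r_n)+C_\psi t\sum_{j>N/\lambda^3}\|g_j-\theta_j\|_{L^1},
\end{equation}
where the last term is present only in case (a). By Lemma~\ref{lem:struct}, that term is $O(n^{-1/2})$, which is $o(r_n)$ when $s<1/2$. For a fixed law, the sum in it is the tail of a convergent series. The term is then $o(n^{-1/2})$, which covers $s=1/2$.

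\emph{Step 2: linearization.} Write the coefficient \eqref{eq:cand} as $\theta_j+\zeta_j+R_j$, and let $W_j=\zeta_j-(A_j-\theta_j^\dagger)$. Then
\[
R_j=(\theta_j^\dagger-\theta_j)+[W_j+\bar T_j-\theta_j^\dagger]_t-W_j .
\]
The map $[\cdot]_t$ is $1$-Lipschitz and bounded by $t$, so
\[
|R_j|\le2|\theta_j^\dagger-\theta_j|+\min(|\bar T_j-\theta_j|,2t)+(|W_j|-t)_+ .
\]
Given $\cD_1$, $W_j$ is an average of $n_2$ centered copies of $X_{(j)}(\psi-\wh Y)$. Since $\E\psi^2<v+1$, \eqref{eq:dagger} gives $\E W_j^4\le Cn^{-2}+C_\psi n^{-3}$. Using $(|x|-t)_+^2\le x^4/t^2$, \eqref{eq:dagger} and \eqref{eq:bias}, we obtain
\begin{equation}\label{eq:rem}
\sum_{j\le2KN}\E R_j^2\le C(K\lambda^{-2}+\lambda^{-1}+\epsilon^2\lambda^{6s})r_n+o(r_n).
\end{equation}

\emph{Step 3: the weights.} Take a monotone sequence that attains $\cR_n(\theta,v)$ up to $1/n$, and set it to zero beyond $KN$. This costs at most $CK^{-2s}r_n$. The resulting sequence is $\Pr(J\ge j)$ for some random integer $0\le J\le KN$. Round $J$ up to the nearest element $J^+$ of $\mathcal J$, so that $J^+\le(1+1/\log n)J$, and let $\gamma_j=\Pr(J^+\ge j)$.

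Rounding cannot increase $\sum_j(1-\gamma_j)^2\theta_j^2$. It increases $\sum_j\gamma_j^2$ by at most $2\E(J^+-J)=o(N)$. The law of $J^+$ defines weights $w$ on the candidates $(k,\lambda,\cdot)$, and
\[
\wh\theta(w)_j=\gamma_j(\theta_j+\zeta_j+R_j).
\]
For all but a fixed number of indices, Lemma~\ref{lem:struct} gives $n_2\E\zeta_j^2\le v+\epsilon+C_\psi|g_j|_*$; the remaining indices contribute $O(1/n)$. Moreover, $\sum_{j\le2KN}|g_j|_*=O(\sqrt N)$ and $n_2/n\to1$. Since $\E\zeta_j=0$,
\begin{equation}\label{eq:main}
\E\sum_j\{\gamma_j(\theta_j+\zeta_j)-\theta_j\}^2\le\cR_n(\theta,v)+C(K^{-2s}+K\epsilon)r_n+o(r_n).
\end{equation}
Combine \eqref{eq:rem}, \eqref{eq:main} and Lemma~\ref{lem:agg} by the triangle inequality in $L^2$, and recall that $\cR_n(\theta,v)\le Cr_n$. Choosing first $K$ large, then $\lambda$ large, and then $\epsilon$ small proves the theorem.\qed

\medskip
For the corollary, let $j^{2s+1}\theta_j^2\to a>0$. Minimizing each term separately gives
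\begin{equation}\label{eq:wiener}
\cR_n(\theta,v)\ge\sum_j(n/v+\theta_j^{-2})^{-1},
\end{equation}
where terms with $\theta_j=0$ vanish. The monotone weights $\gamma_j=\{1+vj^{2s+1}/(an)\}^{-1}$ give an upper bound. By Riemann approximation, both bounds are asymptotic to
\[
\frac vn\Big(\frac{an}v\Big)^{1/(2s+1)}\int_0^\infty\frac{dx}{1+x^{2s+1}} .
\]
The same holds with $v_0$ in place of $v$. Now apply Theorems \ref{thm:esma} and \ref{thm:upper}.\qed

\subsection{Proof of Theorem \ref{thm:minimax}}

Define Pinsker's cutoff and prior variances by
\[
J_*=\Big\{\frac{nL(s+1)(2s+1)}{sv}\Big\}^{1/(2s+1)},\qquad \omega_j^2=\frac vn\{(J_*/j)^s-1\}\quad(j<J_*).
\]
Riemann approximation gives
\begin{equation}\label{eq:pinsker}
\sum_{j<J_*}j^{2s}\omega_j^2\to L,\qquad \sum_{j<J_*}(n/v+\omega_j^{-2})^{-1}=\frac vn\sum_{j<J_*}\{1-(j/J_*)^s\}\sim\frac{svJ_*}{(s+1)n}=\Pi_n(v).
\end{equation}

\emph{Part (i).} Take $\gamma_j=1$ for $j\le\sqrt{J_*}$, and $\gamma_j=\{1-(j/J_*)^s\}_+$ otherwise. Uniformly on $\cN_n$, we have $\sum_{j>\sqrt{J_*}}j^{2s}\theta_j^2\le L+o(1)$. Therefore
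\[
\cR_n(\theta,v)\le LJ_*^{-2s}+\frac{vJ_*}n\int_0^1(1-x^s)^2dx+o(r_n)=\Pi_n(v)+o(r_n).
\]
Apply Theorem~\ref{thm:upper} along a sequence that nearly attains the supremum.

\emph{Part (ii), Step 1: the prior.} Fix $\epsilon\in(0,1)$. In this part, implied constants may depend on $\epsilon$ and $L$, but not on $B$. Choose a continuously differentiable, compactly supported density with mean zero, variance one and Fisher information at most $1+\epsilon$. A smoothly truncated and rescaled normal density will do. For $\epsilon J_*\le j<J_*$, let $z_j$ be $\sqrt{1-\epsilon}\,\omega_j$ times an independent draw from it. Set $z_j=0$ otherwise. For every realization,
\[
\max_j|z_j|=O(n^{-1/2}),\qquad\|z\|^2=O(r_n),\qquad\|z\|_1=O(Nn^{-1/2}).
\]
The sum $\sum_jj^{2s}z_j^2$ has mean at most $(1-\epsilon)L+o(1)$ and variance $O(1/N)$. It is thus at most $L$ with prior probability tending to one.

\emph{Step 2: the alternatives.} In case (a), let $P_z$ be obtained from $P_0$ by adding $X^\top z$ to $Y$. This preserves \eqref{eq:lq}, the form \eqref{eq:ls} and the density bounds. The Fisher information of one observation for $z_j$ is $\E_{P_0}(X_{(j)}^2S^2)$.

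In cases (b) and (c), let $P_z$ be the law given by
\[
Y=X^\top\beta+\sigma\{\eta+th(\eta)\},\qquad t=X^\top z/\sigma,
\]
where $h$ satisfies
\begin{equation}\label{eq:h}
\E\{h(\eta)\,|\,\eta\le q\}=1,\qquad \E\sigma^{-2}\,\E S_h(\eta)^2<(1+\epsilon)/v .
\end{equation}
In case (b), take $h(x)=(1,x)\mathbf I^{-1}c/(c^\top\mathbf I^{-1}c)$.

In case (c), a smooth compactly supported $h$ exists, for the following reason. If $\chi\in L^2(f)$ is orthogonal to all such $S_h$, then $\int\chi\,(hf)'=0$. This identity extends to $h\in C_c^1(\R)$, and every function in $C_c^1(\R)$ has the form $hf$. Hence $\chi$ is constant. Since $\E\varphi(\eta)=0$, we can take $S_h$ arbitrarily close to $\varphi/\E\varphi(\eta)^2$. Rescaling $h$ and using \eqref{eq:ibp} gives \eqref{eq:h}.

Because $s>1/2$, we have $\|z\|_1\to0$, and so $t\to0$ uniformly in $X$ and $z$. Thus $x\mapsto x+th(x)$ is increasing for large $n$. Consequently \eqref{eq:lq} holds with $g_j=g_j^0+z_j\,h\circ F_\eta^{-1}$, where $F_\eta$ is the distribution function of $\eta$. In case (b), \eqref{eq:ls} holds as well. The conditional density at $Y$ is $f(\eta)/[\sigma\{1+th'(\eta)\}]$. Here $\sigma$ is bounded above by Lemma~\ref{lem:struct}, so the density bounds hold for large $B$. The score for $z_j$ is
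\[
\frac{X_{(j)}}\sigma\Big[\frac{S_h(\eta)}{1+th'(\eta)}+\frac{t\,h(\eta)h''(\eta)}{\{1+th'(\eta)\}^2}\Big].
\]

For any integrable function $H$ of $X$, $\E(X_{(j)}^2H)\to\E H$ as $j\to\infty$. This follows by approximating $H$ with functions of finitely many covariates. Hence, in all three cases and for large $n$, the information of one observation for $z_j$ is at most $(1+\epsilon)/v$, uniformly in $z$ and in $\epsilon J_*\le j<J_*$.

In all cases, $\theta=\theta^0+z$ and $\dist(P_z,P_0)^2=O(r_n)=o(\delta_n^2)$. Since $z_j=0$ for $j\ge J_*$, condition \eqref{eq:tail} holds for large $B$. For such $B$ and large $n$, $P_z\in\cN_n$ whenever $\sum_jj^{2s}z_j^2\le L$.

\emph{Step 3: the Bayes risk.} Given a forecast $\wh e$, let $\wh z_j$ be $\E\{X_{0j}\wh e(X_0)\,|\,\text{data}\}-\theta_j^0$, projected onto the smallest interval that contains the prior support of $z_j$. By Bessel's inequality, the loss of $\wh e$ is at least $\|\wh z-z\|^2$. The latter is always $O(r_n)$. Therefore the supremum of the risk over $\cN_n$ is at least the Bayes risk of $\wh z$ minus $o(r_n)$.

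We use the van Trees inequality \citep{GL} in the following form. Suppose that a scalar parameter has a continuously differentiable, compactly supported prior density with information $i_0$. Suppose also that the likelihood is absolutely continuous in the parameter, with information at most $i_1$. Then every estimator has Bayes squared error at least $1/(i_0+i_1)$. Applying this to each $z_j$, given the other coordinates, yields
\[
\E\|\wh z-z\|^2\ge\frac{1-\epsilon}{1+\epsilon}\sum_{\epsilon J_*\le j<J_*}(n/v+\omega_j^{-2})^{-1}.
\]
The omitted terms with $j<\epsilon J_*$ sum to at most $\epsilon vJ_*/n$. By \eqref{eq:pinsker}, letting $\epsilon\to0$ shows that the limit in (ii) is at least one. Part (i) shows that it is at most one.

\emph{Part (iii).} Define $J_*$ and $\omega_j$ with $v_0$ in place of $v$. For $\epsilon J_*\le j<J_*$, take $z_j=\pm\sqrt{1-\epsilon}\,\omega_j$ with $z_j\theta_j^0\ge0$, and set $z_j=0$ otherwise. Add $X^\top z$ to $Y$. As above, the resulting law lies in $\cN_n$ for large $B$ and $n$, and $|\theta_j|\ge|z_j|$. By \eqref{eq:wiener} and \eqref{eq:pinsker},
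\[
\cR_n(\theta,v_0)\ge(1-\epsilon)\{1-\epsilon(s+1)/s-o(1)\}\,\Pi_n(v_0).
\]
Since $L_n^{\mathrm{ESMA}}\ge0$, Theorem~\ref{thm:esma} gives the same asymptotic lower bound for its mean. Let $\epsilon\to0$.\qed

\end{document}
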